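# Least-Squares Boosting in Logarithmic Quantum Memory: A Nearly Maximal Advantage for Estimating the Loss from I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A booster that uses domain-partitioning hypotheses keeps one vote for every cell of every partition, so $T$ rounds with $C$ cells occupy $TC$ numbers. Bera, Bhatia, Chani and Chatterjee gave a quantum booster for such hypotheses. They suggested that its dependence on $C$ might be reduced exponentially, and asked for relevant hypothesis classes on which quantum boosting has an advantage.

We obtain an exponential reduction in memory, under the squared loss. Our algorithm reads any stream of classical examples once and runs online least-squares boosting in the amplitudes of $O(\log(TC))$ qubits. For learning rates up to $1/(2T)$, it estimates the ensemble's loss to any constant accuracy and samples examples in proportion to their squared residuals. It uses no QRAM and does not output the votes. If the data are i.i.d. and every nonempty cell has mass $\Omega(1/C)$, then $O(CT^4)$ examples suffice to estimate the population loss of $T$ rounds of boosting.

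We prove unconditionally that this advantage is nearly the largest possible. Even with six partitions, $T=O(\log^3 C)$ and accuracy $1/20$, a classical one-pass algorithm that reads $C^{1+o(1)}$ i.i.d. examples needs $C^{1-o(1)}$ bits. The main technical step is a Fourier growth bound for bounded-memory algorithms on i.i.d. samples.

## 1 Introduction

Boosting builds an accurate predictor by repeatedly fitting a weak one to what remains unexplained. A common weak predictor divides the domain into cells and casts a real-valued vote in each cell [5]. Decision trees, clusterings and categorical features all have this form. When the cells are numerous, as with user or product identifiers, the tables of votes dominate the memory of the algorithm.

Often we want only one number from such a model, namely how well it predicts. This number decides which features and partitions to keep. The usual way to obtain it is to build the tables and test them. In this paper we show that a classical computer with a nearly linear number of examples essentially cannot use less memory than this, while a quantum computer needs only logarithmically many qubits.

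### 1.1 Related Work

Arunachalam and Maity [2] gave a quantum version of AdaBoost. Izdebski and de Wolf [3] and Abbas et al. [4] improved its running time. Bera et al. [1] treated domain-partitioning hypotheses, at a cost linear in $C$. These works seek polynomial savings in time and access the training set in superposition.

Bera et al. close with three directions that motivate this work:

- reducing the factor $C$ exponentially by handling all cells at once;
- maintaining a "distribution oracle" in place of recomputing the weights;
- finding relevant classes with a quantum advantage.

Exponential quantum savings in memory go back to Le Gall [9] and Gavinsky et al. [10]. Kallaugher, Parekh and Voronova [11] obtained one for maximum directed cut. The closest work to ours is by Zhao et al. [12], whose quantum oracle sketching solves classification and dimension reduction tasks in polylogarithmic memory. Their lower bounds, like ours, come from Forrelation, but their hard streams are correlated in time. Bouland, Ding and Jain [13] note this restriction and obtain an exponential advantage on random data streams. We are not aware of an earlier separation of logarithmic against nearly linear memory for estimating a learner's loss from i.i.d. examples.

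| Problem | Hard stream | Qubits | Classical bits |
|---|---|---|---|
| Hidden matching [10] | worst-case order | $O(\log n)$ | $\Omega(\sqrt n)$ |
| Maximum directed cut [11] | worst-case order | $\mathrm{polylog}\,n$ | $\Omega(\sqrt n)$ |
| Classification, dimension reduction [12] | correlated samples | $\mathrm{polylog}\,n$ | nearly linear |
| Loss of boosting (this work) | i.i.d. samples | $O(\log C)$ | $C^{1-o(1)}$ |

*Table 1: Some memory separations. Here $n$ is the size of the respective problem. The last two rows bound the number of samples.*

### 1.2 Our work

We study least-squares boosting [6] and an online version of it in the style of [7]. Fix partitions $h_1,\dots,h_T:\mathcal X\to[C]$, possibly with repetitions, and a learning rate $\eta\in(0,1)$. All votes $\beta_{j,t}$ start at zero. On the $i$-th example $(x_i,y_i)\in\mathcal X\times\{\pm1\}$, set $e_{i,0}=y_i$. Then, for $t=1,\dots,T$ and $j=h_t(x_i)$, perform

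$$e_{i,t}=e_{i,t-1}-\beta_{j,t},\qquad \beta_{j,t}\leftarrow\beta_{j,t}+\eta\,e_{i,t}.\tag{1}$$

Thus $e_{i,T}$ is the error of the ensemble on an example that it has not yet trained on. The *online loss* over $M$ examples is $\hat L=\frac1M\sum_i e_{i,T}^2$, which is the progressive validation loss of [8]. We write $L_T$ for the population loss of ordinary least-squares boosting with the same partitions (Section 2.2).

Our register has basis states $\mathsf{src}$, $\mathsf{res}$, $\mathsf{out}$ and $(j,t)\in[C]\times[T]$. The gate $\mathrm{Rot}(u,v;s)$ acts only on the amplitudes of $u$ and $v$, by

$$(\alpha_u,\alpha_v)\mapsto\left(\sqrt{1-s^2}\,\alpha_u-s\,\alpha_v,\ \ s\,\alpha_u+\sqrt{1-s^2}\,\alpha_v\right).$$

To *test* $u$ is to perform the measurement $\{|u\rangle\langle u|,\ I-|u\rangle\langle u|\}$.

> **Algorithm 1: QStreamBoost**
>
> **Input:** A stream of $M$ examples, partitions $h_1,\dots,h_T$, and a rate $\eta$.
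>
> **Initialize:** Prepare $|\mathsf{src}\rangle$.
>
> For $i=1,\dots,M$:
> 1. Apply $\mathrm{Rot}(\mathsf{src},\mathsf{res};\,y_i/\sqrt{M-i+1})$.
> 2. For $t=1,\dots,T$, with $j=h_t(x_i)$:
>    - (a) Apply $\mathrm{Rot}((j,t),\mathsf{out};\sqrt\eta)$ and test $\mathsf{out}$. If the test succeeds, halt with no output.
>    - (b) Apply $\mathrm{Rot}(\mathsf{res},(j,t);\sqrt\eta)$.
> 3. Test $\mathsf{res}$. If the test succeeds, **output** the $i$-th example and halt.

**Theorem 1 (Complexity of QStreamBoost).** *On every stream, Algorithm 1 outputs the $i$-th example with probability exactly $(1-\eta)^Te_{i,T}^2/M$. It uses $O(\log(TC))$ qubits and $O(T\log(TC))$ gates per example. If $\eta\le1/(2T)$, then $O(1/\varepsilon^2)$ copies, run on the same stream, estimate $\hat L$ within $\varepsilon$ with probability at least $0.9$.*

**Theorem 2 (Convergence of QStreamBoost).** *Suppose that the examples are i.i.d., that every nonempty cell has mass at least $p_{\min}$, and that $\eta\le1/(2T)$. Then*

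$$\mathbb E\,|\hat L-L_T|\le 6T\sqrt{\eta+\frac1{\eta Mp_{\min}}}.$$

*Consequently, for $\varepsilon\in(0,1)$, one pass over $O(T^4/(\varepsilon^4p_{\min}))$ examples with $O(\varepsilon^{-2}\log(TC))$ qubits estimates $L_T$ within $\varepsilon$ with probability at least $0.8$.*

The lower bound concerns one fixed task, which we call $\mathrm{LOSS}_C$. The domain is $[C]^6$, and the partitions are its six coordinates. They are used in the order $1,\dots,6,6,\dots,1$, repeated $K=\lceil\log^3C\rceil$ times, so $T=12K$. The examples are i.i.d. from an unknown distribution in which every nonempty cell has mass at least $1/(3C)$. The goal is to estimate $L_T$ within $1/20$ with probability at least $2/3$.

**Theorem 3 (Classical lower bound).** *For every $\delta\in(0,1)$ there is a $\delta'>0$ such that, for all sufficiently large $C$, every classical one-pass algorithm that solves $\mathrm{LOSS}_C$ from at most $C^{1+\delta'}$ examples uses more than $C^{1-\delta}$ bits.*

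By Theorem 2, a quantum algorithm solves $\mathrm{LOSS}_C$ with $O(\log C)$ qubits and $O(C\log^{12}C)$ examples. Running (1) explicitly takes $C\,\mathrm{polylog}\,C$ bits, so the exponent in Theorem 3 is optimal.

These results concern memory and give no speedup in time. They use the squared loss, whereas [1] uses the exponential loss. The votes cannot be read out afterwards. This is unavoidable, since a state that predicts the label of an arbitrary cell needs $\Omega(C)$ qubits [24].

### 1.3 Techniques

- **Boosting conserves energy.** After rescaling, the update (1) preserves a sum of squares. This is the classical energy relation of the LMS filter [14, 15]. It lets us keep the votes of all rounds in one state, with no error and no repeated access to the data. Keeping the iterate of a row-by-row solver in amplitudes also appears in quantum Kaczmarz methods [16].

- **Restoring independence.** All parts of an i.i.d. stream carry information about the same hidden parameters. They therefore cannot be treated as players with independent inputs. We give the parameters a small continuous component and integrate by parts. Fourier coefficients then become derivatives at a fixed parameter value, where the parts are independent. Score functions were used under communication constraints in [22].

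- **Bounded memory behaves like few queries.** We split each hidden bit into a constant number of shares, as in the XOR lifting of Forrelation [20]. A short block of the stream rarely contains two prescribed shares. Hence a hidden bit matters only if the memory says something about an individual share, and this happens for few bits. A moment argument modelled on [21] then nearly recovers the Fourier growth of decision trees [19].

- **Encoding a circuit in six partitions.** We write a Forrelation circuit [17, 18] as a chain of linear equations, in the spirit of [23]. Each equation becomes an example with six categorical features.

## 2 Preliminaries

### 2.1 Streaming algorithms

A classical algorithm with $S$ bits has at most $2^S$ states between examples. Its transitions may depend arbitrarily on the current example, the position in the stream and a free random string. A quantum algorithm applies gates and measurements chosen according to the current example and position. Neither is charged for the position counter or for the descriptions of the partitions. We count CNOT and single-qubit gates. Logarithms have base two unless written $\ln$.

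### 2.2 Boosting using Domain-Partitioning Hypotheses

Let $\mathcal D$ be a distribution on labeled examples. Let $P_t$ be conditional expectation given $h_t(x)$, which is an orthogonal projection on $L^2(\mathcal D)$. In round $t$, least-squares boosting sets the vote of each cell to the mean residual in that cell. The residuals and the loss are therefore

$$\rho_0=y,\qquad\rho_t=(I-P_t)\rho_{t-1},\qquad L_T=\|\rho_T\|^2.$$

The sign of the combined vote has classification error at most $L_T$.

### 2.3 Fourier weight and Forrelation

For $F:\{\pm1\}^n\to\mathbb R$, let $\hat F(U)=\mathbb E_w[F(w)\prod_{i\in U}w_i]$ with $w$ uniform. We write $\mathrm{wt}_\ell(F)$ for the maximum of $\sum_{|U|=\ell}|\widehat{F'}(U)|$ over all functions $F'$ obtained by fixing some variables of $F$.

Let $H$ be the orthogonal $N\times N$ Hadamard matrix and let $u=\mathbf 1/\sqrt N$. For $w=(w^{(1)},\dots,w^{(k)})\in\{\pm1\}^{kN}$, put

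$$W=\mathrm{diag}(w^{(k)})\,H\cdots H\,\mathrm{diag}(w^{(1)}),\qquad\mathrm{forr}(w)=u^\top Wu.$$

For uniform $w$, averaging over $w^{(k)}$ gives $\mathbb E\,\mathrm{forr}(w)^2=1/N$. We use the following published result.

**Theorem 4 (Bansal and Sinha [18, Section 3]).** *For each $k\ge2$ there are constants $\Delta,c_k>0$ with the following property. For every sufficiently large power of two $N$, there is a distribution $\mu$ on $\{\pm1\}^{kN}$ such that $\Pr_\mu[\mathrm{forr}\ge\Delta]\ge\Delta$ and, for every $F:\{\pm1\}^{kN}\to[0,1]$,*

$$|\mathbb E_\mu F-\mathbb E_{\rm unif}F|\le c_k\sum_{\ell=k}^{k(k-1)}N^{-\frac\ell2(1-\frac1k)}\,\mathrm{wt}_\ell(F).$$

## 3 Quantum algorithm for boosting

### 3.1 Explanation of QStreamBoost (Algorithm 1)

The state $\mathsf{src}$ is a reservoir that releases amplitude $y_i/\sqrt M$ into $\mathsf{res}$ for each example. This amplitude meets one cell of each partition in turn. Step 2 subtracts the vote of that cell from the residual and updates the vote at the same time. The next claim, proved in Appendix A.1, makes this precise.

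**Claim 5.** *Let $\lambda=\sqrt{1-\eta}$, and let $\beta_{j,t}$ be the votes of (1) after $i$ examples. At that point, the unnormalized state of the branch that has not halted is*

$$\sqrt{\frac{M-i}{M}}\,|\mathsf{src}\rangle+\sum_{j,t}\frac{\lambda^{t-1}\beta_{j,t}}{\sqrt{\eta M}}\,|j,t\rangle.$$

*Just before Step 3 of the $i$-th example, the amplitude of $\mathsf{res}$ in that branch is $\lambda^Te_{i,T}/\sqrt M$.*

The register therefore acts as a distribution oracle for the squared loss. It is updated in place, and it selects an example with probability proportional to that example's loss.

### 3.2 Proof of correctness

The output probability in Theorem 1 is immediate from Claim 5.

For Theorem 2, fix the stream. Round $t$ of (1) is then a linear map $\mathcal S_t:\mathbb R^M\to\mathbb R^M$ that sends $(e_{i,t-1})_i$ to $(e_{i,t})_i$. Put $\|v\|_M^2=\frac1M\sum_iv_i^2$, $\bar\rho_t=(\rho_t(x_i,y_i))_i$ and $\omega^2=\eta+1/(\eta Mp_{\min})$.

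**Claim 6.** *We always have $\|\mathcal S_t\|\le(1-\eta)^{-1/2}$. Under the hypotheses of Theorem 2, $\mathbb E\|\mathcal S_t\bar\rho_{t-1}-\bar\rho_t\|_M^2\le\omega^2$.*

So each round makes a small error, and later rounds barely amplify it. Claim 6 and Theorem 2 are proved in Appendix A.2.

### 3.3 Complexity Analysis

The register has dimension $TC+3$. A rotation between two basis states, or a test of one, takes $O(\log(TC))$ gates and ancillas. The algorithm produces an output with probability $(1-\eta)^T\hat L$, and $(1-\eta)^T\ge1/2$ when $\eta\le1/(2T)$. Given the stream, separate copies are independent. Hoeffding's inequality now completes the proof of Theorem 1.

The estimator can also choose the partitions, under a weak learning assumption.

**Corollary 7.** *Let $\gamma,\varepsilon\in(0,1)$. Let $\mathcal H$ be a finite pool of partitions with at most $C$ cells, whose nonempty cells have mass at least $p_{\min}$. Suppose that whenever a sequence from $\mathcal H$ has population loss above $\varepsilon$, appending some member of $\mathcal H$ multiplies the loss by at most $1-\gamma^2$.*

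*Then a one-pass quantum algorithm finds, with probability at least $2/3$, a sequence of length $T=\lceil2\gamma^{-2}\ln(1/\varepsilon)\rceil$ with loss at most $\varepsilon$. It uses $\mathrm{poly}(1/\gamma,1/\varepsilon)\log(2C|\mathcal H|)$ memory and $|\mathcal H|\,p_{\min}^{-1}\,\mathrm{poly}(1/\gamma,1/\varepsilon,\log|\mathcal H|)$ i.i.d. examples.*

*Proof.* In each round, estimate the loss of every one-step extension within $\gamma^2\varepsilon/4$. For each estimate use fresh examples and the median of $O(\log(2T|\mathcal H|))$ runs. Keep the best extension. The loss never increases, and while it exceeds $\varepsilon$ it is multiplied by at most $1-\gamma^2/2$ per round. ∎

## 4 Classical lower bound

### 4.1 Fourier growth of algorithms on i.i.d. samples

We encode $w\in\{\pm1\}^n$ using $g$ *shares* per bit. Let $J=[n]\times[g]$, $V_i=\{i\}\times[g]$ and $\nu=(\log n)^{-3}$.

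1. Draw signs $(s_v)_{v\in J}$ uniformly, subject to $\prod_{v\in V_i}s_v=w_i$ for every $i$.
2. Draw independent magnitudes $m_v$. With probability $1-\nu$ set $m_v=1-\nu$, and otherwise take $m_v$ uniform in $[0,1-\nu)$.
3. Set $z_v=s_vm_v$.

The vector $z$ is drawn once. An *observation* is a pair $(v,\sigma)$, where $v\in J$ is uniform and $\sigma\in\{\pm1\}$ has mean $z_v$. Observations are i.i.d. given $z$.

**Theorem 8 (Fourier growth).** *For every $\zeta\in(0,1)$ and integer $\ell_0\ge1$, there are $g$ and $\delta_0>0$ such that the following holds for all sufficiently large $n$. Let $F(w)$ be the acceptance probability of a classical one-pass algorithm with $S\ge1$ bits that reads at most $n^{1+\delta_0}$ observations. Then*

$$\mathrm{wt}_\ell(F)\le(Sn^\zeta)^{\ell/2}\qquad\text{for }1\le\ell\le\ell_0.$$

The proof is in Appendix A.3.

### 4.2 The hard distribution

Fix constants $k,g,a$. Let $N$ be a power of four, let $n=kN$, and write $\mathrm{forr}(w)=\sin\psi$. Consider

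$$G=\left[(2uu^\top-I)\,W^\top(I-2uu^\top)\,W\right]^a.$$

The bracket is a Grover iterate, which rotates the plane of $u$ and $W^\top u$ by $2\psi$. Hence $u^\top Gu=\cos(2a\psi)$.

We write $G$ as a product of $R=O(\log N)$ sparse orthogonal factors, using three facts.

- $H$ is a tensor power of the $4\times4$ Hadamard matrix. It is therefore a product of $\log_4N$ matrices with four nonzero entries $\pm\frac12$ in each row and column.
- $H(I-2uu^\top)H$ is a fixed diagonal sign matrix.
- Each $\mathrm{diag}(w^{(c)})$ is a product of $g$ diagonal matrices whose entries are signs $s_v$.

Every share occurs in exactly $2a$ factors.

Let $U_{R+1},\dots,U_{2R}$ be these factors in order of application, and let $U_t=I$ for all other $t\in[3R]$. Let $\bar y_t$ be $1$, $0$ and $-1$ on the first, second and last third of $[3R]$, respectively. Introduce variables $\theta^1,\dots,\theta^{3R-1}\in\mathbb R^N$, set $\theta^0=\theta^{3R}=0$, and consider the equations

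$$2\theta^t_i-2(U_t\theta^{t-1})_i=\bar y_t,\qquad t\in[3R],\ i\in[N].\tag{2}$$

Each left side is a sum of six terms, each of which is a signed variable or $0$. A coefficient $2$ is written by repeating the term. The cells are the signed variables and the symbol $0$, so there are at most $6RN$ cells.

An example from $\mathcal D_z$ is generated as follows.

1. Pick a uniform equation. If it contains a sign $s_v$, replace that sign by a fresh $\sigma\in\{\pm1\}$ of mean $z_v$.
2. Let $x$ list the six terms, after a uniform cyclic shift. Draw $y\in\{\pm1\}$ with mean $\bar y_t$.
3. With probability $1/2$, negate $y$ and all six terms.

The variable $\theta^t_i$ occurs twice in its own equation, and $0$ occurs in every equation with $U_t=I$. Thus every cell of every coordinate has mass at least $1/(18RN)$.

One observation suffices to generate one example, because all shares occur equally often. First decide, with the appropriate probability, whether the equation contains a share. If it does, pick a uniform equation containing the observed share and use the observed bit.

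**Claim 9.** *Use the schedule of $\mathrm{LOSS}_C$ with $K\ge\log^3N$. Uniformly in $w$, with probability $1-o(1)$ over $z$, the loss on $\mathcal D_z$ is*

$$L_T=\tfrac59-\tfrac29\cos(2a\psi)+o(1).$$

The proof is in Appendix A.4.

### 4.3 Proof of Theorem 3

Take $k=\lceil4/\delta\rceil$. Apply Theorem 8 with $\zeta=\delta/4$ and $\ell_0=k^2$ to obtain $g$ and $\delta_0$, and put $\delta'=\delta_0/2$. Let $N$ be the largest power of four with $6N\log^2N\le C$, so that $C=N^{1+o(1)}$. Take $\mu$ and $\Delta$ from Theorem 4.

We first choose $a$. Let $A=\lceil4/\Delta\rceil$. If $\sin\psi\ge\Delta$, then

$$\frac1A\sum_{a=1}^A\cos(2a\psi)\le\frac1{A\sin\psi}\le\frac14,$$

so at least a sixth of these cosines are at most $1/2$. Hence some $a\le A$ satisfies $\Pr_\mu[\cos(2a\psi)\le1/2]\ge\Delta/6$. Fix this $a$. For large $N$ we have $R\le\log^2N$, so every $\mathcal D_z$ is a valid instance of $\mathrm{LOSS}_C$.

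By Claim 9, under $\mu$ the loss is at least $4/9-o(1)$ with probability at least $\Delta/6-o(1)$. For uniform $w$, we have $\mathrm{forr}(w)\to0$ in probability, so the loss is $1/3+o(1)$ with probability $1-o(1)$.

Suppose an algorithm solves $\mathrm{LOSS}_C$ with $C^{1-\delta}$ bits and $C^{1+\delta'}$ examples. Compare its estimate with $7/18$, which lies at distance $1/18>1/20$ from both $1/3$ and $4/9$. Accept if the estimate is larger. A majority over constantly many successive runs reduces the error probability to $\Delta/24$.

The result is an algorithm on at most $n^{1+\delta_0}$ observations, with $S=C^{1-\delta}+O(1)$ bits. Its acceptance probability satisfies

$$\mathbb E_\mu F\ge\Delta/8,\qquad\mathbb E_{\rm unif}F\le\Delta/24+o(1).$$

On the other hand, $Sn^\zeta N^{-(1-1/k)}\le N^{-\delta/2+o(1)}$. Theorems 4 and 8 therefore give $|\mathbb E_\mu F-\mathbb E_{\rm unif}F|=o(1)$, a contradiction. ∎

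## 5 Conclusions

Ensembles of partitions with many cells admit an unconditional exponential quantum advantage in memory. Their squared loss can be estimated from classical i.i.d. data with logarithmically many qubits. With a comparable number of examples, a classical algorithm needs almost as many bits as there are cells.

Three questions remain open. First, our algorithm relies on the linearity of (1), and we do not know whether the exponential loss of RealBoost admits a similar saving. Second, our proof gives only a small $\delta'$, and the full trade-off between classical memory and examples is unknown. Third, Theorem 8 does not mention boosting, so it may give i.i.d. lower bounds for other tasks, including those of [12].

## A Proofs

### A.1 Proof of Claim 5 (the register holds the votes)

We use induction on $i$. The formula for the state holds at $i=0$. Step 1 places amplitude $y_i/\sqrt M$ on $\mathsf{res}$ and leaves $\sqrt{(M-i)/M}$ on $\mathsf{src}$.

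Consider round $t$, and write $\kappa=\lambda^{t-1}/\sqrt M$ and $\beta=\beta_{j,t}$. Inductively, $\mathsf{res}$ has amplitude $\kappa e_{i,t-1}$, the cell has amplitude $\kappa\beta/\sqrt\eta$, and $\mathsf{out}$ has amplitude zero. In the surviving branch, Step 2(a) multiplies the amplitude of the cell by $\lambda$. After Step 2(b), the amplitudes of $\mathsf{res}$ and of the cell are

$$\kappa\lambda(e_{i,t-1}-\beta)=\kappa\lambda e_{i,t},\qquad\kappa\left(\sqrt\eta\,e_{i,t-1}+\frac{\lambda^2\beta}{\sqrt\eta}\right)=\frac{\kappa(\beta+\eta e_{i,t})}{\sqrt\eta}.$$

This is the update (1). After round $T$, Step 3 removes the amplitude of $\mathsf{res}$ from the surviving branch. ∎

### A.2 Proof of Claim 6 and Theorem 2 (convergence)

For real $e$ and $\beta$, let $e'=e-\beta$ and $\beta'=\beta+\eta e'$. Expanding gives

$$\frac{\beta'^2}\eta+(1-\eta)e'^2+\beta^2=\frac{\beta^2}\eta+e^2.$$

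Sum this over the stream. The terms divided by $\eta$ telescope within each cell, so $(1-\eta)\|\mathcal S_tv\|_M^2\le\|v\|_M^2$ for every $v$.

Let cell $j$ of $h_t$ have mass $p_j$, and let $\rho_{t-1}$ have mean $a_j$ and variance $b_j$ in that cell. Then $\sum_jp_j(a_j^2+b_j)\le1$. Feed $\bar\rho_{t-1}$ to round $t$, and condition on the sequence of cells visited. The inputs remain independent.

On a visit to cell $j$, the output differs from $\bar\rho_t$ by $a_j-\beta_{j,t}$. After $l$ earlier visits, this difference has second moment

$$(1-\eta)^{2l}a_j^2+\eta^2b_j\sum_{0\le s<l}(1-\eta)^{2s}\le(1-\eta)^{2l}a_j^2+\eta b_j.$$

Summing over visits and cells gives

$$\mathbb E\|\mathcal S_t\bar\rho_{t-1}-\bar\rho_t\|_M^2\le\frac1{\eta M}\sum_ja_j^2+\eta\sum_jp_jb_j\le\omega^2.$$

This proves Claim 6.

Now let $e=(e_{i,T})_i$. We have

$$e-\bar\rho_T=\sum_t\mathcal S_T\cdots\mathcal S_{t+1}(\mathcal S_t\bar\rho_{t-1}-\bar\rho_t).$$

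Every product of at most $T$ maps $\mathcal S_t$ has norm at most $\sqrt2$. Hence $\|e\|_M\le\sqrt2$ and $\mathbb E\|e-\bar\rho_T\|_M^2\le2T^2\omega^2$. Since $\mathbb E\|\bar\rho_T\|_M^2=L_T\le1$, Cauchy–Schwarz gives

$$\mathbb E\left|\hat L-\|\bar\rho_T\|_M^2\right|\le(2+\sqrt2)\,T\omega.$$

By Pythagoras, $\sum_t\|P_t\rho_{t-1}\|^2\le1$. Also $\|P_t\rho_{t-1}\|_\infty\le\|P_t\rho_{t-1}\|/\sqrt{p_{\min}}$. Thus $\|\rho_T\|_\infty\le2\sqrt{T/p_{\min}}$, and $\rho_T^2$ has variance at most $4T/p_{\min}$. It follows that

$$\mathbb E\left|\|\bar\rho_T\|_M^2-L_T\right|\le2\sqrt{T/(Mp_{\min})}\le2T\omega.$$

Adding the two estimates proves the bound of Theorem 2.

For its last statement, take $\eta=(\varepsilon/(200T))^2$ and $M=\lceil1/(\eta^2p_{\min})\rceil$. By Markov's inequality, $|\hat L-L_T|\le\varepsilon/2$ with probability at least $0.9$. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎

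### A.3 Proof of Theorem 8 (Fourier growth)

**Parameters.** Let $\alpha=\zeta/12$. Let $q\ge1/\alpha$ be an even integer, and let $d=q\ell_0$. Choose an integer $g$ with $\alpha(g/2-1)\ge d+1$, and set

$$\delta_0=\frac\alpha{3dg},\qquad\Lambda=n^{\delta_0},\qquad r=\lceil n^\alpha\rceil.$$

Then $\Lambda^{3dg}\le r$, and $1/\nu\le\Lambda$ for large $n$. Below, $c$ denotes constants that depend only on $\zeta$ and $\ell_0$.

Since $\mathrm{wt}_\ell$ is convex, we may assume that the algorithm is deterministic. Pad the stream with ignored observations so that it consists of $r$ blocks of length $M_0=\lceil\Lambda n/r\rceil$. Note that $M_0/|J|\le\Lambda/r\le1$. Let $\pi_b$ be the memory state after block $b$. Let $\mathrm{acc}\in\{0,1\}$ be the output, which is a function of $\pi_r$.

Let $N_{b,v}$ count the observations of share $v$ in block $b$. Define the scores

$$B_{b,v}=\sum_{(v,\sigma)\text{ in block }b}\frac\sigma{1+\sigma z_v},\qquad B_v=\sum_bB_{b,v},\qquad\xi_i=\prod_{v\in V_i}B_v,\qquad\xi_U=\prod_{i\in U}\xi_i.$$

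Given $z$, each summand has mean zero, and $|B_{b,v}|\le\Lambda N_{b,v}$.

**Claim 10 (reduction to fixed $z$).** *With the maximum taken over $z\in[-1+\nu,1-\nu]^J$,*

$$\mathrm{wt}_\ell(F)\le\Lambda^{g\ell}\max_z\sum_{|U|=\ell}\big|\mathbb E[\mathrm{acc}\cdot\xi_U\mid z]\big|.$$

*Proof.* Let $s$ be a uniform sign and $m$ an independent magnitude. On $(-1+\nu,1-\nu)$, the variable $sm$ has density $\nu/(2(1-\nu))$. Hence, for every polynomial $f$,

$$\mathbb E[s\,f(sm)]=\frac12\int f'(x)\Pr[m>|x|]\,dx=\mathbb E[\chi(sm)f'(sm)],\tag{3}$$

where $\chi(x)=\frac{1-\nu}\nu\Pr[m>|x|]$. This function lies in $[0,\Lambda]$ and vanishes at the two atoms $\pm(1-\nu)$.

Let $F'$ be a restriction of $F$, and draw its free bits uniformly. The shares of the free bits then have independent uniform signs. For a set $U$ of free bits, put $V=\bigcup_{i\in U}V_i$. Then

$$\widehat{F'}(U)=\mathbb E\Big[\mathrm{acc}\prod_{v\in V}s_v\Big].$$

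Apply (3) to the polynomial $z\mapsto\mathbb E[\mathrm{acc}\mid z]$ in each coordinate of $V$. The likelihood of a stream is proportional to $\prod_{(v,\sigma)}(1+\sigma z_v)$. Differentiating it once in each coordinate of $V$ multiplies it by $\xi_U$. Therefore

$$\widehat{F'}(U)=\mathbb E_z\Big[\prod_{v\in V}\chi(z_v)\cdot\mathbb E[\mathrm{acc}\cdot\xi_U\mid z]\Big].$$

The law of $z$ does not depend on $U$. Summing absolute values proves the claim. ∎

**From now on $z$ is fixed**, so the blocks are independent. For given states, let $E_b$ be the event that block $b$ takes $\pi_{b-1}$ to $\pi_b$. This event depends only on block $b$. Conditioning on $\pi_{\le\tau}=(\pi_1,\dots,\pi_\tau)$ conditions each block $b\le\tau$ on $E_b$ and leaves the later blocks unchanged. In particular, the blocks remain independent.

Say that block $b$ *touches* bit $i$ if $|\mathbb E[B_{b,v}\mid E_b]|>r^{-2}$ for some $v\in V_i$. Let $\mathcal T_b$ be the set of bits first touched by block $b$. This set is determined by $\pi_{\le b}$.

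**Claim 11 (few bits are touched).** *Except with probability $n^{-\omega(1)}$, every $\mathcal T_b$ has size at most $D=8S\Lambda^3r^4$, and $\sum_bN_{b,v}\le\Lambda^2$ for every $v$. In that case $|\xi_i|\le\Lambda^{3g}$ for every $i$.*

*Proof.* Each total count is binomial with mean at most $\Lambda$. The statement about counts follows from Chernoff's bound.

Given $\pi_{b-1}$, there are at most $2^S$ possible next states. So, except with probability $e^{-\Lambda}$, we have $\ln(1/\Pr E_b)\le S+\Lambda$. Fix such an event $E_b$, and suppose that $h$ shares satisfy $|\mathbb E[B_{b,v}\mid E_b]|>r^{-2}$. Let $Y$ be the sum of their scores, with signs chosen so that $\mathbb E[Y\mid E_b]\ge hr^{-2}$.

Without conditioning, $Y$ is a sum of $M_0$ independent mean-zero terms. They are bounded by $\Lambda$ and have total variance at most $\Lambda^2h$. Thus $\ln\mathbb Ee^{xY}\le x^2\Lambda^2h$ for $0<x\le1/\Lambda$. By Jensen's inequality,

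$$xhr^{-2}\le\ln\mathbb E[e^{xY}\mid E_b]\le x^2\Lambda^2h+S+\Lambda.$$

Taking $x=1/(2r^2\Lambda^2)$ gives $h\le4\Lambda^2r^4(S+\Lambda)\le D$. ∎

Every random variable below is bounded by $n^c$. The exceptional event of Claim 11 therefore contributes $o(1)$ to each expectation.

**Claim 12 (untouched bits do not matter).** *Let $i\in[n]$ and $\tau\in[r]$. Let $\Xi$ be a monomial of degree at most $d-1$ in the variables $\xi_{i'}$ with $i'\ne i$. Let $f(\pi_{\le\tau})\in[-1,1]$ vanish whenever some block $b<\tau$ touches $i$. Then*

$$|\mathbb E[f\,\xi_i\,\Xi]|\le c\,n^{-d-1}.$$

*Proof.* Expand every factor $B_v$ as $\sum_bB_{b,v}$. A term of the expansion is given by an assignment $\phi$ of the $g$ factors of $\xi_i$ to blocks, and an assignment $\phi'$ of the factors of $\Xi$.

Call $v\in V_i$ *lonely* if its block is not $\tau$ and receives no other factor under either assignment. Let $V'$ be the set of shares in $V_i$ that are not lonely, and let $h=|V'|$.

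Given $\pi_{\le\tau}$, the expectation of a term factorizes over the blocks. When $f\ne0$, a lonely factor contributes at most $r^{-2}$ in absolute value. Indeed, a block before $\tau$ does not touch $i$, and a block after $\tau$ gives mean zero. Bound all other factors by their absolute values and average over $\pi_{\le\tau}$. The term then contributes at most

$$r^{-2(g-h)}\;\mathbb E\Big[Y_{\phi'}\prod_{v\in V'}\Lambda N_{\phi(v),v}\Big],$$

where $Y_{\phi'}$ is the product of the bounds $\Lambda N_{b,v}$ over the factors of $\Xi$.

Expand each $N_{\phi(v),v}$ as a sum of indicators over the $M_0$ positions of its block. Only choices of distinct positions contribute. Conditioning these positions to hold shares from $V_i$ is the same as overwriting them. Overwriting can only decrease $Y_{\phi'}$, which counts shares outside $V_i$. So the contribution is at most

$$r^{-2(g-h)}\,(\Lambda^2/r)^h\;\mathbb EY_{\phi'}.$$

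For fixed $\phi'$ and $V'$, there are at most $c\,r^{g-h}r^{h/2}$ choices of $\phi$. To see this, note that each share in $V'$ either uses block $\tau$, or uses one of the constantly many blocks of $\phi'$, or has its block in common with another member of $V'$. The last case involves at most $h/2$ blocks.

Finally, Claim 11 gives $\sum_{\phi'}\mathbb EY_{\phi'}\le\Lambda^{3g(d-1)}+o(1)$. Summing over $\phi$, $\phi'$ and $V'$,

$$|\mathbb E[f\xi_i\Xi]|\le c\,\Lambda^{3g(d-1)}\max_{0\le h\le g}r^{-(g-h)}\Big(\frac{\Lambda^2}{\sqrt r}\Big)^h\le c\,\Lambda^{3gd}r^{-g/2}\le c\,r^{1-g/2}\le c\,n^{-d-1}.\qquad∎$$

Claim 12 allows block $\tau$ itself to touch $i$. A bit is thus still unbiased when it is first touched, like a variable that a decision tree has just decided to query.

**Claim 13 (square-root cancellation).** *Let $\ell\le\ell_0$, let $I_1,\dots,I_\ell\subseteq[n]$ be disjoint, and let $\tau_1,\dots,\tau_\ell\in[r]$. For fixed coefficients $a_{i_1\cdots i_\ell}\in[-1,1]$, put*

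$$Z=\sum_{i_1\in I_1\cap\mathcal T_{\tau_1}}\cdots\sum_{i_\ell\in I_\ell\cap\mathcal T_{\tau_\ell}}a_{i_1\cdots i_\ell}\,\xi_{i_1}\cdots\xi_{i_\ell}.$$

*Then $(\mathbb EZ^q)^{1/q}\le\big(c\sqrt D\,\Lambda^{3g}n^{1/q}\big)^\ell$.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Reorder so that $\tau_\ell$ is the largest time. Write

$$Z=\sum_{i\in I_\ell}X_i,\qquad X_i=\mathbf 1[i\in\mathcal T_{\tau_\ell}]\,\xi_iZ_i,$$

where each $Z_i$ is a sum of the same form with $\ell-1$ indices.

Expand $Z^q$ into products of $q$ variables $X_i$. First consider the products in which some $i$ occurs exactly once. They expand further into at most $n^d$ terms $f\xi_i\Xi$. Here $\Xi$ omits $\xi_i$, because the sets $I_1,\dots,I_\ell$ are disjoint. The coefficient $f$ is a function of $\pi_{\le\tau_\ell}$ that vanishes unless $i\in\mathcal T_{\tau_\ell}$. By Claim 12, these terms have total expectation $o(1)$.

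In every other product, each index that occurs does so at least twice. Group these products by their pattern of equal indices, and use $\sum_i|X_i|^e\le(\sum_iX_i^2)^{e/2}$ for $e\ge2$. Their total is at most $c(\sum_iX_i^2)^{q/2}$.

Outside the exceptional event of Claim 11, $\sum_iX_i^2\le D\Lambda^{6g}\max_iZ_i^2$. Therefore

$$\mathbb EZ^q\le c\,D^{q/2}\Lambda^{3gq}\sum_{i\in I_\ell}\mathbb EZ_i^q+o(1).$$

The sum has at most $n$ terms, which completes the induction. ∎

**Completing the proof.** Let $\Sigma=\sum_{|U|=\ell}|\mathbb E[\mathrm{acc}\cdot\xi_U]|$. Colour $[n]$ uniformly at random with $\ell$ colours. A given set $U$ receives all colours with probability $\ell!/\ell^\ell$. So there are colour classes $I_1,\dots,I_\ell$ for which the sets with one element in each class carry at least this fraction of $\Sigma$. For suitable signs $a_U$, summing over these sets,

$$\Sigma\le c\;\mathbb E\Big[\mathrm{acc}\sum_Ua_U\xi_U\Big].$$

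For each $U$, discard the event that some element of $U$ is never touched. To bound the change, split this event according to the first such element, and apply Claim 12 with $\tau=r$. The total change over all $U$ is $o(1)$.

What remains is $\mathrm{acc}$ times a sum of $r^\ell$ variables of the form in Claim 13. With Claim 10, we obtain

$$\mathrm{wt}_\ell(F)\le\big(c\,r\sqrt D\,\Lambda^{4g}n^{1/q}\big)^\ell\le\big(c\,r^5\sqrt S\big)^\ell\le(Sn^\zeta)^{\ell/2}.$$

The second inequality uses $\Lambda^{4g+3/2}\le r$ and $n^{1/q}\le r$. The third holds for large $n$, because $\zeta/2=6\alpha$. ∎

### A.4 Proof of Claim 9 (loss of the hard distribution)

Put

$$\Gamma=\frac{\|G\mathbf 1-\mathbf 1\|^2}{9N}=\frac29\big(1-\cos(2a\psi)\big).$$

We must show that $L_T=\frac13+\Gamma+o(1)$. Fix the signs $s_v$. All probabilities below are over the magnitudes, which satisfy $\mathbb E(1-m_v)\le2\nu$.

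**Reduction to one table.** The loss of an additive predictor $\sum_{s=1}^6f_s(x_s)$ is convex in its six tables. It is invariant under cyclic shifts of the tables, and under replacing every $f_s(\cdot)$ by $-f_s(-\,\cdot)$. Averaging over these symmetries does not increase the loss. So the minimum is attained by a single odd table, that is, by an assignment of the variables $\theta$.

For a sequence of matrices $A=(A_t)$, define

$$d_t=2\theta^t-2A_t\theta^{t-1}-\bar y_t\mathbf 1,\qquad\mathcal E(\theta;A)=\frac1{3RN}\sum_t\|d_t\|^2.$$

Let $\tilde U_t$ be $U_t$ with each $s_v$ replaced by a fresh sign $\sigma$ of mean $z_v$. The loss of $\theta$ is then $\frac13+\mathbb E_\sigma\mathcal E(\theta;\tilde U)$. The term $\frac13$ comes from the random labels in the middle third.

Suppose that $A_t=I$ outside the middle third, and let $G_A=A_{2R}\cdots A_{R+1}$. Unrolling the recursion from $\theta^0=0$ shows that the condition $\theta^{3R}=0$ is equivalent to

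$$\sum_tA_{3R}\cdots A_{t+1}\,d_t=-R\,(G_A\mathbf 1-\mathbf 1).\tag{4}$$

**Lower bound.** Take $A_t=\mathbb E_\sigma\tilde U_t$, which is a contraction. By Jensen's inequality, (4) and Cauchy–Schwarz, every $\theta$ satisfies

$$\mathbb E_\sigma\mathcal E(\theta;\tilde U)\ge\mathcal E(\theta;A)\ge\frac{\|G_A\mathbf 1-\mathbf 1\|^2}{9N}.$$

Moreover,

$$\|G_A\mathbf 1-G\mathbf 1\|\le\sum_{t=R+1}^{2R}\|(A_t-U_t)\,U_{t-1}\cdots U_{R+1}\mathbf 1\|.$$

Only constantly many terms are nonzero. Each has expected square at most $2\nu N$, since the vector to which $A_t-U_t$ is applied depends only on the signs. By Markov's inequality, the sum is $o(\sqrt N)$ with probability $1-o(1)$. Boosting outputs an additive predictor, so $L_T\ge\frac13+\Gamma-o(1)$.

**A good additive predictor.** Now take $A=U$ and

$$d_t=-\tfrac13(U_{3R}\cdots U_{t+1})^\top(G\mathbf 1-\mathbf 1).$$

These vectors satisfy (4), so they define an assignment $\theta$ with $\mathcal E(\theta;U)=\Gamma$. This assignment depends only on the signs. Since $\|d_t\|\le\frac23\sqrt N$, it satisfies $\|2\theta^t\|\le5R\sqrt N$.

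On average over the magnitudes, $\sigma$ differs from $s_v$ with probability at most $\nu$. Hence

$$\mathbb E\|2(\tilde U_t-U_t)\theta^{t-1}\|^2\le100\,\nu R^2N=o(N).$$

By the triangle and Markov inequalities, with probability $1-o(1)$ the corresponding predictor $f=\sum_sf_s$ satisfies $\|y-f\|^2\le\frac13+\Gamma+o(1)$. Each variable occurs at most six times among the $18RN$ terms of (2). Thus $\|f_s\|=O(R)$ in $L^2(\mathcal D_z)$.

**Boosting approaches it.** Let $P_1,\dots,P_6$ be the projections of the six coordinates. Put $E=(I-P_6)\cdots(I-P_1)$ and $Q=E^*E$. Then $0\preceq Q\preceq I$ and $\rho_T=Q^Ky$.

For any function $v$, let $v_0=v$ and $v_s=(I-P_s)v_{s-1}$. Since $P_sv_s=0$,

$$\|P_sv\|^2\le\|v-v_s\|^2\le6\sum_{j=1}^6\|v_j-v_{j-1}\|^2=6\langle v,(I-Q)v\rangle.$$

It follows that

$$\|Q^KP_s\|^2=\|P_sQ^K\|^2\le6\max_{0\le x\le1}x^{2K}(1-x)\le3/K.$$

Using $f_s=P_sf_s$, we conclude that

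$$\sqrt{L_T}\le\|y-f\|+\sum_s\|Q^KP_sf_s\|\le\|y-f\|+O(R/\sqrt K).$$

The last term is $o(1)$, because $R=O(\log N)$ and $K\ge\log^3N$. ∎
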